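# Sharp Limits of Full-Linearity Certificates for Squared Exponential Gaussian Processes under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Derivative-free trust-region methods need fully linear surrogate models. A Gaussian process (GP) is certified as such by multiplying its posterior standard deviation by a confidence factor $\sqrt\beta$. This work determines how small $\beta$ can be. We consider the squared exponential kernel with fixed hyperparameters, Gaussian noise, and a function of bounded kernel norm. The GP retains $N$ adaptively chosen evaluations from a bounded subset of $\mathbb R^d$ that contains a ball of radius one length scale. We prove that, at standard deviation $s\le1$, one may take $\beta$ of order $(\log N)^d\Lambda/(\log\Lambda)^d$ with $\Lambda=e^d+\log(1/s)$. We construct sampling rules that attain this order for all $N^{-c}\le s\le1$, where $c>0$ is a constant. In particular, the worst-case Hessian of the model error, which the certificate of Shukla et al. assumes bounded, grows exactly as $(\log N)^{d/2}$. As a case study, we determine the worst-case number of new evaluations needed to certify a small trust region.

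## I. INTRODUCTION

When plant experiments are expensive, it is attractive to keep every measurement in one surrogate model. An optimizer, however, chooses each experiment after seeing the previous ones. The sample locations then depend on the noise, and this dependence can bias the model.

Derivative-free trust-region methods require *full linearity*: on a region of radius $\Delta$, the errors in value and gradient must be of order $\Delta^2$ and $\Delta$ [1]. It suffices that this holds with high enough probability [2], [3]. Shukla, de Avila Ferreira, Faulwasser, Bonvin and Jones [4] proposed a certificate of this property for the mean of a Gaussian process (GP). They bound the error by $\sqrt\beta$ times the posterior standard deviation and sample until this bound is small. They then control the gradient by assuming that the error has a bounded Hessian.

The factor $\beta$ comes from [5] and can be reduced to the order of the maximal information gain $\gamma_N$ [6]. For the squared exponential kernel in dimension $d$, this order is $(\log N)^{d+1}/(\log\log N)^d$; see [7] for tight information-gain rates. Whether such a factor is needed was asked in [8]. Lower bounds are known in continuous time [9] and for a specially constructed kernel [10], and the latter work leaves the squared exponential kernel open. It is also known that $\gamma_N$ may be replaced by the information gain of the realized samples [11], [12], which can be smaller for particular algorithms [13].

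Our main result is that, for the squared exponential kernel, the best factor depends on the standard deviation $s$ being certified. Its order is

$$
\beta(N,s):=\Lambda(s)\left(\frac{\log N}{\log\Lambda(s)}\right)^{d},\qquad \Lambda(s):=e^d+\max\{0,\log(1/s)\}. \tag{1}
$$

The setting has fixed hyperparameters, Gaussian noise, a bounded domain and a function of bounded reproducing kernel Hilbert space (RKHS) norm. The upper bound holds for every sampling rule. The lower bound is a worst case over rules, holds for $N^{-c}\le s\le1$, and samples within one length scale of the trust-region center. There are two consequences.

- The worst-case Hessian of the error has order $(\log N)^{d/2}$. It is unbounded, but smaller than $\sqrt{\gamma_N}$.
- Making the GP fully linear on a fixed small trust region takes $(\log N)^{d+o(1)}$ new evaluations there in the worst case. A certificate based on $\gamma_N$ asks for the exponent $d+1$.

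The upper bound combines the inequality of [11] with a new determinant estimate. The lower bound runs, at many points, a batched version of the feedback example of Lai and Wei [14] for linear regression. The points lie on curved hypersurfaces, which we obtain by rescaling iterates of a shift-like polynomial map [15] as in the Fatou–Bieberbach construction; see [16], [17].

Section II gives the setting. Sections III and IV prove the upper and lower bounds. Section V applies them to the cost of certification, and Section VI concludes.

## II. PRELIMINARIES

### A. Problem statement

An unknown function $f:\mathbb R^d\to\mathbb R$ is evaluated at points $x_1,x_2,\dots$ of a bounded set $\mathcal X$, with results $f(x_t)+\sigma\varepsilon_t$. It may be the objective or, as in the case study of [4], the difference between the plant cost and a known nominal cost. A *sampling rule* chooses each $x_t$ from the earlier measurements, possibly with independent randomization.

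**Assumption 1 (Gaussian noise).** The level $\sigma>0$ is known. Each $\varepsilon_t$ is standard normal and independent of $x_t$ and the past. □

**Assumption 2 (Bounded RKHS norm).** The function $f$ lies in the RKHS $\mathcal H$ of $k(x,x')=e^{-|x-x'|^2/2}$, and $\|f\|\le\zeta$. □

Both assumptions hold throughout. Any other amplitude and isotropic length scale reduce to this case by a change of units. We write $B(x;\Delta)$ for a closed Euclidean ball. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change between occurrences. They depend only on $d,\sigma,\zeta$ and the diameter of $\mathcal X$.

**Remark 1 (Scope of the lower bounds).** The confidence bounds cited above hold for every pair of a function and a sampling rule, so a counterexample may choose the rule according to $f$. Our rule uses $f$ only to form residuals. For $f=0$, that is, for an exact nominal model, it reads only the signs of averaged measurements. We do not claim that a particular trust-region implementation generates these samples. □

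### B. Surrogate modeling with GPs

The space $\mathcal H$ consists of the functions $h(x)=e^{-|x|^2/2}F(x)$, where $F=\sum_\mu F_\mu z^\mu$ has real coefficients and

$$
\|h\|^2=\sum_\mu\mu!\,F_\mu^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz<\infty; \tag{2}
$$

see [18]. Thus $h$ extends to an entire function. The Cauchy–Schwarz inequality and Cauchy's estimate give

$$
|F(z)|\le e^{|z|^2/2}\|h\|,\qquad|\nabla F(z)|\le C(1+|z|)e^{|z|^2/2}\|h\|. \tag{3}
$$

Translations preserve the norm. On $\mathbb R^d$, every derivative of $h$ of order $j$ along unit vectors is bounded by $\sqrt{(2j-1)!!}\,\|h\|\le\sqrt{2^jj!}\,\|h\|$.

Define

$$
D_Nh=\big(h(x_t)/\sigma\big)_{t\le N},\qquad V_N=I+D_N^*D_N,\qquad\langle h,g\rangle_N=\langle h,V_Ng\rangle .
$$

The surrogate $m_N$ is the posterior mean of the zero-mean GP given all $N$ measurements. With $\varepsilon=(\varepsilon_t)_{t\le N}$, it satisfies

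$$
V_N(m_N-f)=D_N^*\varepsilon-f. \tag{4}
$$

The posterior standard deviation of a bounded linear functional $L$ is

$$
\sigma_N(L)=\max\{|Lh|:\|h\|_N\le1\}. \tag{5}
$$

We write $\sigma_N(x)$ when $L$ is evaluation at $x$. Let $\mathcal L$ be the set of functionals $h\mapsto\partial_u^jh(x)$ with $x\in\mathcal X$, $|u|=1$ and $j\in\{0,1,2\}$. Their norms are $1$, $1$ and $\sqrt3$, so

$$
(1+N/\sigma^2)^{-1/2}\le\sigma_N(L)\le\sqrt3\qquad(L\in\mathcal L). \tag{6}
$$

### C. Fully linear models and their certification

**Definition 1 ($\kappa$ fully linear model, cf. [3]).** A model $m$ is $\kappa$ fully linear on $B(\bar x;\Delta)$ if $|m-f|\le\kappa\Delta^2$ and $|\nabla m-\nabla f|\le\kappa\Delta$ on that ball. □

Theorem 2 of [4] obtains the first inequality from $\sqrt\beta\,\sigma_N(x)\le\kappa\Delta^2$. For the second it uses Assumption 4 of [4], a bound on $\nabla^2(m_N-f)$ that is presented there as a consequence of the smoothness of $f$. We make no such assumption and use the following known inequality.

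**Lemma 1 (Self-normalized bound [11, Cor. 3.5], [12, Thm. 1]).** For every sampling rule and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\|V_N^{-1/2}D_N^*\varepsilon\|^2\le\log\det V_N+2\log(1/\delta)\quad\text{for all }N.
$$

Here $\det V_N=\det(I+\sigma^{-2}K_N)$, and $K_N$ is the kernel matrix of the samples. □

## III. CERTIFICATION PROOF

We first show that uncertainty at a single point limits the information gain of the whole data set.

**Lemma 2 (Determinant bound).** Let $\Lambda\ge4$, and let $y\in\mathbb R^d$ satisfy $|x_t-y|^2\le\sqrt\Lambda$ for all $t\le N$. If $\sigma_N(y)\ge e^{-\Lambda}$, then

$$
\log\det V_N\le C\Lambda p^d,\qquad p=\left\lceil\frac{2(\log N+\Lambda)}{\log\Lambda}\right\rceil .\qquad\square
$$

*Proof:* Translate so that $y=0$, and put $\hat x_t=x_t/\sqrt\Lambda$. Then $|\hat x_t|^2\le1/2$ and $|\hat x_t|^{2p}\le e^{-\Lambda}/N$. Let $Z$ be the matrix with entries $Z_{t\mu}=e^{-|x_t|^2/2}\hat x_t^\mu$ for $|\mu|<p$. It has $n_p\le p^d$ columns.

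Split the power series of $e^{x\cdot x'}$ at degree $p$. Since $1/\mu!\le e^{d\Lambda}\Lambda^{-|\mu|}$, we get $K_N\preceq e^{d\Lambda}ZZ^\top+K'$. The tail $K'$ is positive semidefinite, with diagonal entries at most $|x_t|^{2p}/p!\le e^\Lambda|\hat x_t|^{2p}\le1/N$. Hence

$$
\log\det V_N\le\log\det A+\sigma^{-2},\qquad A:=I+\sigma^{-2}e^{d\Lambda}Z^\top Z. \tag{7}
$$

By (5), there is $v$ with $\|v\|_N\le1$ and $|v(0)|\ge e^{-\Lambda}$. Write

$$
v(x)=e^{-|x|^2/2}\sum_\mu v_\mu(x/\sqrt\Lambda)^\mu .
$$

By (2), $\sum v_\mu^2\le e^{d\Lambda}$. For $|\mu|,|\nu|<p$, set $U_{\nu\mu}=v_{\nu-\mu}$, read as zero unless $\nu\ge\mu$ coordinatewise. When indices are ordered by degree, $U$ is triangular with diagonal $v(0)$. Thus $|\det U|\ge e^{-\Lambda n_p}$, and each column of $U$ has norm at most $e^{d\Lambda/2}$. Moreover,

$$
(ZU)_{t\mu}=\hat x_t^\mu\,v(x_t)-e^{-|x_t|^2/2}\sum_{|\nu|\ge p}v_{\nu-\mu}\hat x_t^\nu .
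$$

The square of the last sum is at most $e^{d\Lambda}\sum_{j\ge p}|\hat x_t|^{2j}\le2e^{d\Lambda}/N$. As $\sum_tv(x_t)^2\le\sigma^2$, each column of $ZU$ has norm at most $\sigma+\sqrt2e^{d\Lambda/2}$.

The diagonal entries of $U^\top AU$ are therefore at most $e^{C\Lambda}$. Hadamard's inequality gives $(\det U)^2\det A\le e^{C\Lambda n_p}$, and (7) completes the proof. ∎

The logarithmic derivative of $\Lambda/(\log\Lambda)^d$ lies in $[0,1]$ for $\Lambda\ge e^d$. Hence $\beta(N,s)$ in (1) is nonincreasing in $s$, while $s\sqrt{\beta(N,s)}$ is increasing.

**Theorem 1 (Variance-dependent certificate).** For every sampling rule and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $N\ge2$, all $L\in\mathcal L$ and all $s\ge\sigma_N(L)$,

$$
|L(m_N-f)|\le s\left(\zeta+\sqrt{2\log(1/\delta)}+C\sqrt{\beta(N,s)}\right).\qquad\square
$$

*Proof:* By monotonicity, it suffices to treat $s=\sigma_N(L)$. Let $Lh=\partial_u^jh(x)$, and choose $v$ with $\|v\|_N=1$ and $Lv=s$. The forward difference quotient of $v$ of order $j$, with step $s/16$ along $u$, differs from $Lv$ by at most $s/2$. So some $y\in B(x;1)$ satisfies

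$$
\sigma_N(y)\ge|v(y)|\ge c\min\{1,s\}^3 .
$$

Lemma 2 now applies with $\Lambda=C\Lambda(s)$ for a large enough $C$. By (6), $\Lambda(s)\le C\log N$, and we obtain $\log\det V_N\le C\beta(N,s)$. This estimate is deterministic. Finally, (4) and (5) give

$$
|L(m_N-f)|\le s\,\|m_N-f\|_N\le s\big(\zeta+\|V_N^{-1/2}D_N^*\varepsilon\|\big),
$$

and Lemma 1 yields the claim. ∎

**Remark 2 (Size of the improvement).** We have $\beta(N,s)=o(\gamma_N)$ whenever $s=N^{-o(1)}$. If $1/s$ is at most a power of $\log N$, the saving is a factor $(\log N)^{1-o(1)}$. □

## IV. OPTIMALITY PROOF

We construct a sampling rule that drives the error in the direction of the unit vector

$$
\varphi(z)=e^{-z\cdot z/2}\,z_0^q/\sqrt{q!}\ \in\mathcal H .
$$

In this section, coordinates are numbered $0,\dots,d-1$. The integer $q$ exceeds a sufficiently large constant $q_0$, the integer $p$ is at least $20q$, and $R=q^4$. Constants do not depend on $p$ or $q$. We write

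$$
\rho=|z|_\infty,\qquad|h|_r=\sup\{|h(z)|:z\in\mathbb C^d,\ \rho\le r\},\qquad\tau_r=r^q/\sqrt{q!}\,.
$$

### A. Sampling locations

We need many points at which values can be prescribed independently and at which a function close to $\varphi$ vanishes. The next lemma bends the hyperplanes $z_0=\text{const}$ slightly, so that polynomials of high degree on them have extensions of slow growth.

**Lemma 3 (Change of coordinates).** There is a polynomial map $\Psi=(y_0,\dots,y_{d-1})$ of $\mathbb C^d$, with real coefficients, that has the following properties.

(a) For all $z$, $\ |\Psi(z)-z|_\infty\le R(e^{\rho/R}-1)-\rho$.

(b) Let $\lambda\in[0,1]$. Let $P$ be a real polynomial in $d-1$ variables, of degree at most $dp$, whose coefficients have absolute sum $|P|_1$. Then some real polynomial $Q$ agrees with $P(y_1,\dots,y_{d-1})$ on $\{y_0=\lambda\}$ and satisfies $|Q(z)|\le q^{5dp}|P|_1e^{\rho/R}$ on $\mathbb C^d$. □

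*Proof:* Put $J=d(dp+1)$ and $R_j=2^jR$. Set $y_{J+l}=z_l$ for $0\le l<d$, and define downwards

$$
y_j=y_{j+d}-\frac{y_{j+1}^2}{4R_j},\qquad j=J-1,\dots,0.
$$

The numbers $E_j=R_j(e^{\rho/R_j}-1)$ satisfy $E_j\ge\rho$ and $E_j=E_{j+1}+E_{j+1}^2/(4R_j)$. Downward induction gives $|y_j-z_{j\bmod d}|\le E_j-\rho$, and hence $|y_j|\le E_j$. Since $E_j\le E_0$, this proves (a).

The variables $u_j=y_j/R_j$ satisfy $|u_j|\le e^{\rho/R_j}$ and

$$
u_j^2=2^du_{j+d-1}-u_{j-1}\qquad(1\le j\le J). \tag{8}
$$

Express $P$ in $u_1,\dots,u_{d-1}$, which multiplies its coefficient sum by at most $(2^dR)^{dp}$. Apply (8) repeatedly to every monomial that contains a square $u_j^2$ with $j\ge1$. Each application lowers the degree by one, raises the largest index by at most $d-1$, and multiplies the coefficient sum of that monomial by at most $2^d+1$. The process thus stops within $dp$ rounds, with all indices below $J$.

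The resulting coefficient sum is at most $q^{5dp}|P|_1$. Each remaining monomial is a power of $u_0$ times a product of distinct $u_j$ with $j\ge1$. Such a product is bounded by $\exp(\rho\sum_{j\ge1}R_j^{-1})=e^{\rho/R}$. Replacing $u_0$ by $\lambda/R$ gives $Q$. ∎

**Lemma 4 (Sampling curves).** Let $M=qp^{d-1}$ and $\vartheta=q^{-11dp}$. There are smooth curves $\chi_1,\dots,\chi_M:[-\vartheta,\vartheta]\to B(0;1/2)$, real numbers $b_i$ with $|b_i|\ge q^{-4q}$, and a constant $C_1$ with the following properties.

(a) For any $\theta_1,\dots,\theta_M\in[-\vartheta,\vartheta]$, some $w\in\mathcal H$ vanishes at all $\chi_i(\theta_i)$ and satisfies $\|w-\varphi\|\le C/q$ and $|w-\varphi|_r\le C\tau_r/q$ for $1/4\le r\le1$.

(b) Suppose that $\|h\|\le1$ and that each curve contains a point where $|h|\le\vartheta$. Then $|h|_r\le C_1\tau_r$ for $1/4\le r\le1$, and, uniformly in $i$ and $\theta$,

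$$
(h\circ\chi_i)'(\theta)=b_i\big(\langle h,\varphi\rangle+O(1/q)\big).\qquad\square
$$

*Proof:* *Step 1: the curves.* By Lemma 3(a), $|\Psi(z)-z|_\infty\le5q^{-2}$ for $\rho\le3q$. By Cauchy's estimate, $z\mapsto y+z-\Psi(z)$ is then a contraction of $\{\rho\le2q\}$ whenever $|y|_\infty\le q$. Its fixed point $\Theta(y)$ is a holomorphic local inverse of $\Psi$. It is real for real $y$, and

$$
|\Theta(y)-y|_\infty\le5q^{-2}. \tag{9}
$$

Let $\lambda_l=lq^{-3}$ for $1\le l\le q$, and let $\mathcal T=\{j/(pq^2):1\le j\le p\}$. Enumerate the pairs $(\lambda_l,t)$ with $t\in\mathcal T^{d-1}$ by $i=1,\dots,M$, and put

$$
\chi_i(\theta)=\Theta(\lambda_l+\theta,t).
$$

By (9) and Cauchy's estimate, these curves lie in $B(0;1/2)$, and the first two derivatives of $h\circ\chi_i$ are bounded by $C\|h\|$. We call the points $\chi_i(0)$ *nodes*. Let $W(\xi)=\prod_l(\xi-\lambda_l)$, and let $\ell_l$ be the Lagrange polynomials of $\lambda_1,\dots,\lambda_q$.

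*Step 2: interpolation.* The denominator of a Lagrange polynomial of $\mathcal T$ has absolute value at least

$$
(pq^2)^{1-p}\,2^{1-p}(p-1)!\ge(2eq^2)^{1-p}.
$$

So the tensor Lagrange polynomial $P$ of a point $t\in\mathcal T^{d-1}$ has $|P|_1\le q^{3dp}$. Take $Q$ from Lemma 3(b) with $\lambda=\lambda_l$. The product $\ell_l(y_0)Q$ equals one at the node $(\lambda_l,t)$ and zero at all other nodes. Since $|y_0|+1\le Re^{\rho/R}$, it is bounded by $q^{8dp+7q}e^{\rho}$.

By (2) and $M\le q^{dp}$, there is thus a linear map $\mathcal I:\mathbb R^M\to\mathcal H$ that interpolates given values at the nodes, with

$$
\|\mathcal Iv\|\le q^{10dp}|v|_\infty .
$$

In particular, node values of size $O(\vartheta)$ can be removed by a correction of norm $O(q^{-20q})$. Such a correction is negligible compared with $|b_i|/q$ and, by (3), with $\tau_r/q$.

*Step 3: proof of (a).* The function $w^0=e^{-z\cdot z/2}W(y_0(z))/\sqrt{q!}$ vanishes at the nodes. Put $\eta=q^{-2}+R(e^{\rho/R}-1)-\rho$. Then

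$$
|W(y_0)-z_0^q|\le(\rho+\eta)^q-\rho^q\le C\,(q^{-1}+q^{-3}\rho^2)(1+\rho^{q-1})\,e^{\rho/q^3}.
$$

The second inequality uses $\eta\le(q^{-2}+\rho^2/R)e^{\rho/R}$ and $\rho+\eta\le(\rho+q^{-2})e^{\rho/R}$. For $\rho\le1$ we have $\eta\le2q^{-2}$, so the first inequality gives $|w^0-\varphi|_r\le C\tau_r/q$. For $j\le q+1$,

$$
\pi^{-d}\int\rho^{2j}e^{2\rho/q^3}e^{-|z|^2}dz\le d\int_0^\infty\rho^{2j}e^{(1+\rho^2)/q^3-\rho^2}\,2\rho\,d\rho\le C\,j!\,.
$$

Hence (2) gives $\|w^0-\varphi\|\le C/q$.

Let $\mathcal E$ denote evaluation at the points $\chi_i(\theta_i)$. In the maximum norm, $\mathcal E\mathcal I$ is within $C\vartheta q^{10dp}\le1/2$ of the identity, and $|\mathcal Ew^0|_\infty\le C\vartheta$. Therefore $w=w^0-\mathcal I(\mathcal E\mathcal I)^{-1}\mathcal Ew^0$ has the required properties.

*Step 4: proof of (b).* For the node $i=(\lambda_l,t)$, define

$$
b_i=e^{-|\chi_i(0)|^2/2}\,W'(\lambda_l)/\sqrt{q!}\,.
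$$

Then $|b_i|\ge q^{-4q}$. By Step 2 and the bound on $(h\circ\chi_i)''$, it suffices to treat $\theta=0$ and a function $h=e^{-z\cdot z/2}F$ of norm at most $2$ that vanishes at all nodes.

Put $\tilde F=F\circ\Theta$. For $y=(y_0,y')$ with $|y|_\infty\le2$, Hermite's interpolation formula reads

$$
\tilde F(y)=\sum_l\ell_l(y_0)\tilde F(\lambda_l,y')+W(y_0)g(y),\qquad g(y)=\frac1{2\pi\mathrm i}\oint_{|\xi|=\sqrt q}\frac{\tilde F(\xi,y')\,d\xi}{W(\xi)(\xi-y_0)}. \tag{10}
$$

We first bound the sum, which is zero if $d=1$. Let $\omega(\xi)=\prod_{t\in\mathcal T}(\xi-t)$. The tensor interpolant of $\tilde F(\lambda_l,\cdot)$ on $\mathcal T^{d-1}$ is zero. Subtracting its Hermite representation from Cauchy's formula gives

$$
\tilde F(\lambda_l,y')=\frac1{(2\pi\mathrm i)^{d-1}}\oint_{|\xi_j|=\sqrt q}\tilde F(\lambda_l,\xi')\Big[1-\prod_{j=1}^{d-1}\Big(1-\frac{\omega(y_j)}{\omega(\xi_j)}\Big)\Big]\prod_{j=1}^{d-1}\frac{d\xi_j}{\xi_j-y_j}.
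$$

Here $|\omega(y_j)/\omega(\xi_j)|\le q^{-p/4}$, and $|\tilde F|\le2e^{dq}$ by (3). Since $|\ell_l(y_0)|\le(3q^3)^q$, the sum in (10) is at most $q^{4q-p/4}\le q^{-q}\le\tau_r$ in absolute value.

We next bound $g$. Put $\Gamma=q^{q/2}/\sqrt{q!}$. Parseval's identity, (2) and $\max_jq^j/j!=\Gamma^2$ show that the root mean square of $F(\xi,y')$ over $|\xi|=\sqrt q$ is at most $2e^{|y'|^2/2}\Gamma$. By (3) and Stirling's formula, moving the argument $(\xi,y')$ by $O(q^{-2})$ changes $F$ by at most

$$
Cq^{-3/2}e^{q/2}\le C\Gamma/q. \tag{11}
$$

On the contour, $W(\xi)=\xi^q(1+O(1/q))$. Together with (9), these estimates give $|g(y)|\le C/\sqrt{q!}$. If $\rho\le r$ and $y=\Psi(z)$, then $\Theta(y)=z$ and $|W(y_0)|\le(r+2q^{-2})^q\le Cr^q$. Thus (10) yields $|h|_r\le C_1\tau_r$.

Finally, let $y=(\lambda_l,t)$, so that $|y|_\infty\le q^{-2}$. In the integral for $g$, replace $\tilde F(\xi,t)$ by $F(\xi,0)$ and the denominator by $\xi^{q+1}$. By (11) and the mean-square bound, the total error is $O(1/q)/\sqrt{q!}$. The new integral is the coefficient of $z_0^q$ in $F$, which equals $\langle h,\varphi\rangle/\sqrt{q!}$. For $y'=t$, the sum in (10) vanishes identically, so

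$$
(h\circ\chi_i)'(0)=b_i\sqrt{q!}\,g(\lambda_l,t)=b_i\big(\langle h,\varphi\rangle+O(1/q)\big).\qquad∎
$$

### B. Sampling rule

**Lemma 5 (Bias of the GP mean).** Let $q\ge q_0$, $\log N\ge1000\,dq\log q$ and $\|f\|\le\zeta$. There is a rule that places $N$ evaluations in $B(0;1/2)$ and always gives $\sigma_N(x)\le C_1\tau_r$ on $B(0;r)$ for $1/4\le r\le1$. With probability at least $1-C/\sqrt{\log N}$, there is a number $a>0$ such that, for the same $r$,

$$
a^2\ge\frac{c\,q\,(\log N)^d}{(\log q)^{d-1}},\qquad\|m_N-f\|_N\le2a,\qquad|m_N-f-a\varphi|_r\le Cq^{-1/4}a\,\tau_r.\qquad\square
$$

*Proof:* Apply Lemma 4 with the first of the parameters

$$
p=\Big\lfloor\frac{\log N}{50d\log q}\Big\rfloor,\qquad T=\lfloor\log_2\sqrt N\rfloor,\qquad n_j=2^jq^{24dp}.
$$

These satisfy $p\ge20q$, $T\ge q$ and $Mn_T\le N$.

*The rule.* Treat the curves one after another. On curve $i$, take a batch of $n_0$ samples at $\theta=0$. Then perform stages $j=0,\dots,T-1$. Before stage $j$, the curve carries $n_j$ samples. Let $\bar\theta_{ij}$ be the mean of their parameters, and let $G_{ij}$ be the sum of their residuals $\varepsilon_t$ divided by $\sqrt{n_j}$. Take a batch of $n_j$ new samples at the parameter

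$$
\bar\theta_{ij}+\delta_{ij},\qquad\delta_{ij}=-\operatorname{sgn}(G_{ij})\,\frac{\sigma}{b_i}\sqrt{\frac{2}{MTn_j}}\,.
$$

All parameters are admissible, since $\sum_j|\delta_{ij}|\le5\sigma q^{4q}/\sqrt{n_0}\le\vartheta$. Write $\bar\theta_i=\bar\theta_{iT}$. Spend any remaining evaluations as one batch at $\chi_1(\bar\theta_1)$, which leaves $\bar\theta_1$ unchanged.

If $\|h\|_N\le1$, the first batches force $|h(\chi_i(0))|\le\sigma/\sqrt{n_0}\le\vartheta$. So Lemma 4(b) applies to $h$. In particular,

$$
|h|_r\le C_1\tau_r\|h\|_N\qquad(h\in\mathcal H), \tag{12}
$$

which proves the claim on $\sigma_N$.

*Correlation with the noise.* For a sample $t$ on curve $i$ with parameter $\theta_t$, put $\psi_t=b_i(\theta_t-\bar\theta_i)/\sigma$. Let $G'_{ij}$ be the sum of the residuals of the batch taken at stage $j$, divided by $\sqrt{n_j}$. With $\bar\theta$ denoting the current mean, that stage increases

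- $\sum(\theta_t-\bar\theta)^2$ by $n_j\delta_{ij}^2/2$, and
- $\sum(\theta_t-\bar\theta)\varepsilon_t$ by $\sqrt{n_j}\,\delta_{ij}(G'_{ij}-G_{ij})/2$.

Summing over curves and stages gives

$$
|\psi|=1,\qquad2a:=\psi\cdot\varepsilon=\frac1{\sqrt{2MT}}\sum_{i,j}\big(|G_{ij}|-\operatorname{sgn}(G_{ij})G'_{ij}\big).
$$

The batch sizes are deterministic, so all $G_{ij}$ are standard normal. The variables $\operatorname{sgn}(G_{ij})G'_{ij}$ are independent standard normals, and different curves are independent. For $l>j$, we have $G_{il}=2^{-(l-j)/2}G_{ij}+G$ with $G$ independent of $G_{ij}$. Hence

$$
\operatorname{Cov}(|G_{ij}|,|G_{il}|)=\operatorname{Cov}(|G_{ij}|,|G_{il}|-|G|)\le2^{-(l-j)/2}.
$$

It follows that $2a$ has mean $\sqrt{MT/\pi}$ and variance $O(1)$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections of $\mathbb R^N$ onto the vectors that are constant on each curve and on each batch, respectively. They are deterministic, with ranks $M$ and at most $2MT$. By the inequalities of Markov and Chebyshev, with probability at least $1-C/\sqrt T$,

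$$
a\ge\tfrac14\sqrt{MT},\qquad|\Pi_1\varepsilon|^2\le M\sqrt T,\qquad|\Pi_2\varepsilon|^2\le4MT. \tag{13}
$$

Assume (13) from now on. Its first inequality is the claimed lower bound on $a$.

*The GP mean.* Let $\|h\|_N\le1$. Lemma 4(b) and the mean value theorem give

$$
D_Nh=v_1+\langle h,\varphi\rangle\psi+v_2,\qquad|v_2|\le C/q, \tag{14}
$$

where $v_1$ equals $h(\chi_i(\bar\theta_i))/\sigma$ on curve $i$. We have $v_1\cdot\psi=0$ and $|v_1|\le3$. The vector $v_2$ is constant on batches, because the other three vectors in (14) are. By (4),

$$
\langle h,m_N-f\rangle_N=2a\langle h,\varphi\rangle+O\big(|\Pi_1\varepsilon|+|\Pi_2\varepsilon|/q+\zeta\big). \tag{15}
$$

Take $w$ from Lemma 4(a) with $\theta_i=\bar\theta_i$. Lemma 4(b), applied to $w/2$, gives $|D_Nw-\psi|\le C/q$. With (14), this yields

$$
\langle h,w\rangle_N=2\langle h,\varphi\rangle+O(1/q),\qquad\|w\|_N^2=2+O(1/q).
$$

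Subtract $a\langle h,w\rangle_N$ from (15), use (13) and $T\ge q$, and maximize over $h$. We obtain

$$
\|m_N-f-aw\|_N\le Cq^{-1/4}a .
$$

For large $q_0$, this gives $\|m_N-f\|_N\le2a$. The last claim follows from (12) and Lemma 4(a). ∎

### C. Lower bounds

**Theorem 2 (The factor (1) cannot be reduced).** There are constants $c,C,N_0$ with the following property. Let $N\ge N_0$, $N^{-c}\le\tau\le1$, $0<\Delta\le1/4$ and $B(\bar x;1)\subset\mathcal X$. For every $f$ with $\|f\|\le\zeta$, there is a rule for the first $N$ evaluations such that:

(i) $\sigma_N(x)\le\tau$ for all $x\in B(\bar x;\Delta)$;

(ii) for any rule that continues sampling inside $B(\bar x;\Delta)$, with probability at least $1-C/\sqrt{\log N}$,

$$
\max_{B(\bar x;\Delta)}|m_{N+n}-f|\ge c\,\tau\sqrt{\beta(N,\tau)}\qquad\text{for all }0\le n\le c\,\tau^{-2}.\qquad\square
$$

*Proof:* The intervals $[4^{-q},2^{-q}]\cdot C_1/\sqrt{q!}$ overlap for consecutive $q\ge q_0$, so they cover some interval $(0,\tau_0]$. We may assume $\tau\le\tau_0$, since the rule for $\tau_0$ serves all larger $\tau$ after $c$ is reduced.

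Choose $q\ge q_0$ and $r\in[1/4,1/2]$ with $\tau=C_1\tau_r$. Then $q\log q\asymp\Lambda(\tau)$ and $\log q\asymp\log\Lambda(\tau)$. For small $c$, Lemma 5 therefore applies and gives $a^2\ge c\,\beta(N,\tau)$.

Translate so that $\bar x=(r-\Delta,0,\dots,0)$. Then $B(0;1/2)\subset\mathcal X$ and $B(\bar x;\Delta)\subset B(0;r)$, which proves (i). The point $x^*=(r,0,\dots,0)$ belongs to the trust region. On the event of Lemma 5, for large $q_0$,

$$
(m_N-f)(x^*)\ge\big(e^{-1/8}-Cq^{-1/4}\big)a\tau_r\ge\frac{a\tau}{2C_1}. \tag{16}
$$

Now let $\eta=1/(12C_1)$ and $n\le\eta\sigma^2/\tau^2$. Put

$$
A_n=V_{N+n}-V_N,\qquad S_n=\sigma^{-1}\sum_{t=N+1}^{N+n}\varepsilon_t\,k(\cdot,x_t).
$$

By (i), $0\preceq A_n\preceq\eta V_N$. By (4), $V_{N+n}(m_{N+n}-m_N)=S_n-A_n(m_N-f)$. Since $V_{N+n}\succeq V_N$,

$$
\|m_{N+n}-m_N\|_N\le\|V_N^{-1/2}S_n\|+2\eta a .
$$

Given the first $N$ evaluations, $V_N^{-1/2}S_n$ is a martingale whose second moment is at most $\eta$. By Doob's inequality, its norm stays below $\eta a$ for all these $n$, except with probability at most $1/(\eta a^2)\le C/\log N$. In that case $|(m_{N+n}-m_N)(x^*)|\le3\eta a\tau=a\tau/(4C_1)$, and (16) gives (ii). ∎

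**Corollary 1 (Exact growth of the Hessian).** Let $B(\bar x;1)\subset\mathcal X$ and $\delta\in(0,1)$. For every sampling rule, with probability at least $1-\delta$,

$$
\sup_{\mathcal X}\|\nabla^2(m_N-f)\|_2\le C\big((\log N)^{d/2}+\sqrt{\log(1/\delta)}\big)\quad\text{for all }N\ge2 .
$$

Conversely, for every $f$ with $\|f\|\le\zeta$ and every large $N$, some rule gives

$$
\|\nabla^2(m_N-f)(\bar x)\|_2\ge c\,(\log N)^{d/2}
$$

with probability at least $1-C/\sqrt{\log N}$. □

*Proof:* The first claim is Theorem 1 with $s=\sqrt3$. For the second, translate so that $\bar x=(1/2,0,\dots,0)$, and apply Lemma 5 with $r=(1+1/q)/2$. Direct differentiation gives $\partial_0^2\varphi(\bar x)\ge q^2\tau_{1/2}$. Cauchy's estimate on a disc of radius $1/(2q)$ gives

$$
|\partial_0^2(m_N-f-a\varphi)(\bar x)|\le Cq^{-1/4}a\,q^2\tau_{1/2}.
$$

Fix $q$ as a constant so large that $Cq^{-1/4}\le1/2$. Then $\partial_0^2(m_N-f)(\bar x)\ge ca\ge c(\log N)^{d/2}$. ∎

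**Remark 3 (Assumption 4 of [4]).** Each individual GP mean has a bounded Hessian. Corollary 1 shows that smoothness of $f$ gives no bound that is uniform over sample sizes and sampling rules, even for $f=0$. □

## V. CASE STUDY: CERTIFYING ONE TRUST REGION

Fix $\kappa>0$, $\alpha\in(0,1)$ and $\bar x$ with $B(\bar x;1)\subset\mathcal X$. Constants may now also depend on $\kappa$ and $\alpha$. A GP already holds $N$ evaluations, and we add $n$ more inside $B(\bar x;\Delta)$.

Let $n^*(N,\Delta)$ be the least $n$ for which some rule for the new evaluations makes $m_{N+n}$ $\kappa$ fully linear on that ball with probability at least $\alpha$. This must hold for all $\|f\|\le\zeta$ and all rules for the first $N$ evaluations. The probability refers to all $N+n$ measurements.

**Theorem 3 (Cost of certification).** For large $N$ and $N^{-c}\le\Delta\le1/\log N$,

$$
n^*(N,\Delta)\asymp\Delta^{-4}(\log N)^d\,\frac{\log(1/\Delta)}{(\log\log(1/\Delta))^d}.
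$$

For fixed $\Delta\le1/4$, we have $n^*(N,\Delta)=(\log N)^{d+o(1)}$ as $N\to\infty$. Both upper bounds are attained by a replicated grid, which also gives $\|\nabla^2(m_{N+n}-f)\|_2\le\kappa$ on the trust region. □

*Proof:* For a constant $A>0$ and large $N$, let $\tau\in(0,1)$ solve $\tau\sqrt{\beta(N,\tau)}=A\Delta^2$. Since $c\le\beta(N,\tau)/(\log N)^d\le C/\tau$,

$$
c\,\Delta^{-2}(\log N)^{d/2}\le1/\tau\le C\Delta^{-4}(\log N)^d. \tag{17}
$$

Hence $\Lambda(\tau)\asymp\log(1/\Delta)+\log\log N$, and $\tau^{-2}=A^{-2}\Delta^{-4}\beta(N,\tau)$ has the stated order in both regimes. If the exponent in $\Delta\ge N^{-c}$ is small enough, then $\tau$ lies in the range of Theorem 2 and $\tau^{-3}\le N$.

For the lower bound, choose $A$ so large that the error in Theorem 2(ii) exceeds $\kappa\Delta^2$. With $n\le c\tau^{-2}$, the success probability is then at most $C/\sqrt{\log N}<\alpha$.

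For the upper bound, take an equispaced grid of $l^d$ points, $l\ge3$, on a cube inscribed in $B(\bar x;\Delta)$. Evaluate each point $n'$ times, so that $n=l^dn'$. Let $\|h\|_{N+n}\le1$, which implies $|h|\le\sigma/\sqrt{n'}$ on the grid. Let $P$ be the Taylor polynomial of $h$ at $\bar x$ of degree $l-1$. On the trust region, for $j\le2$ and $|u|=1$, Taylor's theorem and tensor Lagrange interpolation give

$$
\Delta^j|\partial_u^j(h-P)|\le C^l\Delta^l/\sqrt{l!},\qquad\Delta^j|\partial_u^jP|\le C^l\max_{\rm grid}|P| .
$$

Consequently,

$$
\Delta^j|\partial_u^jh|\le C^l\big(1/\sqrt{n'}+\Delta^l/\sqrt{l!}\big). \tag{18}
$$

If $\Delta\le1/\log N$, then (17) gives $\tau\ge c\Delta^{d+4}$. So $l=d+5$ and $n=O(\tau^{-2})$ make the right side of (18) at most $\tau$. For fixed $\Delta$, the same is achieved with

$$
l=\Big\lceil\log(1/\tau)\big/\sqrt{\log\log(1/\tau)}\Big\rceil,\qquad n=\tau^{-2-o(1)}.
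$$

In both cases $n\le N$. By (5), Theorem 1 applies with $s=\tau\Delta^{-j}$ and $\delta=1-\alpha$. It gives, throughout the trust region,

$$
|\partial_u^j(m_{N+n}-f)|\le C\tau\Delta^{-j}\sqrt{\beta(N,\tau)}=CA\Delta^{2-j}\qquad(j=0,1,2).
$$

This constant $C$ does not depend on $A$, so we may choose $A=\kappa/C$. ∎

**Remark 4 (Global and local models).** A linear model fitted to fresh replicates at $d+1$ well-spread points is fully linear after $O(\Delta^{-4})$ evaluations, for fixed $\alpha$ and large enough $\kappa$. Old data can save evaluations in favorable cases. In the worst case, however, keeping them in the GP multiplies this count by the logarithmic factor in Theorem 3. □

## VI. CONCLUSIONS

We have determined, up to constants, the best confidence factor for certifying a squared exponential GP at standard deviations between $N^{-c}$ and $1$. The result assumes fixed hyperparameters, Gaussian noise, a bounded RKHS norm and a bounded domain containing a unit ball. It yields a certificate that needs no Hessian assumption and improves on the maximal information gain whenever the standard deviation is $N^{-o(1)}$. No further improvement in order is possible if the GP keeps all data and the sampling rule is unrestricted. Restricted rules, thinned data sets and learned hyperparameters are not covered by the lower bounds.
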